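# Tight Bounds on Dual Certificates for Two-Stage Robust Optimization with Mixed Integer Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition algorithms for two-stage robust optimization generate extreme points and rays of the dual of the continuous recourse problem. We determine how many of them are needed to certify the optimal value. Let the first stage, the uncertainty and the recourse have $m_x$, $m_u$ and $m_y$ binary variables, and let the first two have $n_x\ge1$ and $n_u$ continuous variables. Assume that continuous first-stage variables affect only the right-hand side of the uncertainty set. If $n_x$, $n_u$ and the number of uncertainty constraints are fixed, then $O(2^\kappa)$ dual solutions suffice, where
$$\kappa=m_x+n_x\big(m_u+(n_u+1)m_y\big).$$

This order is attained by instances of polynomial size with complete recourse. One family has a discrete decision-dependent uncertainty set and linear recourse. Another has $n_u\ge1$, a fixed uncertainty set and mixed integer recourse. On both, column-and-constraint generation with LP-based branch-and-bound needs the product of its numbers of cutting sets and leaves to be $\Omega(2^\kappa)$. These bounds use no complexity assumption.

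## 1 Introduction

An infeasible mixed integer program (MIP) with $n$ continuous and $m$ integer variables has an infeasible subsystem of at most $(n+1)2^m$ constraints, and this number is best possible [3, 7, 11]. Such Helly numbers govern the size of optimality certificates [4]. They give a simple account of a single-level model: each discrete variable doubles the certificate, while the continuous variables contribute a linear factor.

Two-stage robust optimization (RO) is commonly solved by column-and-constraint generation (C&CG) [23]. Its nested form handles MIP recourse [24], and its parametric form handles decision-dependent uncertainty (DDU) [22]. Wang and Zeng [20] extend these methods to mixed integer DDU sets and to MIP recourse under DDU. Their iteration bounds include
$$|\mathbb U_d|\,(|\mathcal P_\Pi|+|\mathcal R_\Pi|)\qquad\text{and}\qquad(|\mathcal P_\Pi|+|\mathcal R_\Pi|+1)^{|\mathbb Y_d|}.$$
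Here $\mathbb U_d$ and $\mathbb Y_d$ list the discrete choices of the uncertainty and the recourse, and $\mathcal P_\Pi$ and $\mathcal R_\Pi$ list the dual extreme points and rays. They point out that their duality-based reformulation is enormous, and they advise keeping discrete variables out of the DDU set. This raises two questions. How many dual solutions are really needed, and what does a discrete variable cost at each level?

When the problem is convex in the first-stage decision, Helly's theorem answers the first question; see [17] for a recent distributionally robust version. Mixed integer structures destroy that convexity. The complexity classes of the resulting problems are studied in [10, 16]. Coverings of an uncertainty polytope by two or three convex sets are used algorithmically in [13]. We know of no earlier tight bound on certificates in the nonconvex case.

We show that, for fixed continuous dimensions $n_x,n_u$ and a fixed number of uncertainty constraints, the worst-case order is
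$$|\mathbb X_d|\,\big(|\mathbb U_d|\,|\mathbb Y_d|^{n_u+1}\big)^{n_x},$$
where $\mathbb X_d$ lists the discrete first-stage choices. The upper bound requires that the constraint matrix of the DDU set not depend on continuous first-stage variables, and it fails without this requirement. It does not depend on the size of the recourse linear program (LP).

Thus a binary variable costs a factor $2$ in the first stage, $2^{n_x}$ in the uncertainty set, and $2^{n_x(n_u+1)}$ in the recourse. One consequence is that a model with only $3k$ variables can require $2^{(1-o(1))k^3}$ constraints to witness its infeasibility. A single-level MIP with as many variables never requires more than $2^{3k}$.

Section 2 gives the formulation and two geometric tools, and Section 3 proves the upper bound. Sections 4 and 5 construct matching instances for mixed integer DDU and for mixed integer recourse. Section 6 derives limits on solution algorithms, and Section 7 concludes.

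## 2 Formulations and Basic Properties

### 2.1 The General Formulation and Its Certificates

In the notation of [20], subscripts $c$ and $d$ mark continuous and discrete components. The problem is
$$w^*=\inf_{x\in\mathcal X}\Big\{c_1x+\sup_{u\in\mathcal U(x)}\ \min_{y\in\mathcal Y(x,u)}c_2y\Big\},\tag{1}$$
where
$$\begin{aligned}
\mathcal X&=\{x\in\mathbb R^{n_x}_+\times\mathbb X_d: Ax\ge b\},\\
\mathcal U(x)&=\{u\in\mathbb R^{n_u}_+\times\mathbb U_d: F_c(x)u_c+F_d(x)u_d\le h+Gx\},\\
\mathcal Y(x,u)&=\{y\in\mathbb R^{n_y}_+\times\mathbb Y_d: B_{2,c}y_c\ge\bar d(x,u,y_d)\},
\end{aligned}$$
and $\bar d(x,u,y_d)=d-B_1x-Eu-B_{2,d}y_d$. The expression in braces in (1) is the *cost* of $x$. Let $\mu_u$ be the number of rows defining $\mathcal U(x)$, and let $\Pi=\{\pi\ge0:B_{2,c}^\top\pi\le c_{2,c}^\top\}$. We make three assumptions.

- (H1) The sets $\mathbb X_d,\mathbb U_d,\mathbb Y_d$ are finite and nonempty, and $n_x\ge1$.
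- (H2) $\Pi\neq\emptyset$, and $\mathcal U(x)$ is nonempty and bounded for all $x\in\mathcal X$.
- (H3) The matrices $F_c$ and $F_d$ may depend on $x_d$, but not on $x_c$.

The mixed integer DDU set of the facility location model in [20] satisfies (H3). The *binary case* has $\mathbb X_d=\{0,1\}^{m_x}$, $\mathbb U_d=\{0,1\}^{m_u}$ and $\mathbb Y_d=\{0,1\}^{m_y}$. For it we set $\kappa=m_x+n_x(m_u+(n_u+1)m_y)$.

For $\hat\Pi\subseteq\mathcal P_\Pi\cup\mathcal R_\Pi$, define
$$Q_{\hat\Pi}(x,u,y_d)=c_{2,d}y_d+\inf\big\{\eta:\ \eta\ge\pi^\top\bar d\ \ \forall\pi\in\hat\Pi\cap\mathcal P_\Pi,\ \ 0\ge\gamma^\top\bar d\ \ \forall\gamma\in\hat\Pi\cap\mathcal R_\Pi\big\}.$$
The *relaxed cost* of $x$ is $c_1x+\sup_{u\in\mathcal U(x)}\min_{y_d}Q_{\hat\Pi}(x,u,y_d)$. Its infimum over $\mathcal X$ is denoted by $w(\hat\Pi)$. We write $Q$ when all extreme points and rays are used. By LP duality the relaxed cost is then the true cost, so $w(\hat\Pi)\le w^*$ for every $\hat\Pi$.

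We call $\hat\Pi$ a *dual certificate* if $w(\hat\Pi)=w^*$, and write $\operatorname{cert}$ for the smallest size of one. A certificate preserves the optimal value, but not necessarily the set of optimal solutions.

### 2.2 Basic Properties

Helly's theorem states that finitely many convex sets in $\mathbb R^q$ have a common point whenever every $q+1$ or fewer of them do. The sets need not be closed.

Our first lemma is in the spirit of the nerve and KKM theorems. It says that a covering survives any change that keeps its intersections.

**Lemma 1.** *Let $P=\{u:f_iu\le b_i\ \forall i\}$ be a nonempty polytope, and let $P'=\{u:f_iu\le b_i'\ \forall i\}$. Let finitely many closed sets $A_y$ cover $P$, and let the sets $A'_y$ be convex. Suppose that every $v\in P$ has a companion $v'$ such that*
$$v\in A_y\Rightarrow v'\in A_y'\quad\forall y,\qquad f_iv=b_i\Rightarrow f_iv'\ge b_i'\quad\forall i.$$
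*Then the sets $A_y'$ cover $P'$.*

*Proof.* Each $v\in P$ has a neighborhood that meets only those sets $A_y$ and $\{u:f_iu=b_i\}$ that contain $v$. Take a finite subcover of $P$ and a subordinate partition of unity $(\alpha_v)$. Put $\phi(u)=\sum_v\alpha_v(u)v'$. This map is continuous, and by convexity $\phi(u)$ is a companion of $u$.

Fix $z\in P'$. By Brouwer's theorem, $u\mapsto\operatorname{proj}_P(u+z-\phi(u))$ has a fixed point $u\in P$. Hence $z-\phi(u)=\sum_i\lambda_if_i^\top$, where $\lambda\ge0$ is supported on the rows tight at $u$. On those rows, $f_iz\le b_i'\le f_i\phi(u)$. Therefore
$$\|z-\phi(u)\|^2=\sum_i\lambda_if_i\big(z-\phi(u)\big)\le0.$$
So $z=\phi(u)$, and $z\in A_y'$ for any $y$ with $u\in A_y$. ∎

The second lemma is a version of a known folding construction [5, 6]. For $\ell\ge0$, let $\mathcal F_\ell$ consist of all $(s,\tau,\alpha_0,\dots,\alpha_\ell)$ satisfying
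$$\alpha_0=2s-2^\ell+1,\qquad\alpha_\ell=0,\qquad\beta_l^\pm:=\alpha_l+2^{\ell-l}\pm\alpha_{l-1}\ge0\quad(1\le l\le\ell),$$
$$\tau=s^2+\tfrac14\sum_{l=1}^\ell\beta_l^+\beta_l^-.\tag{2}$$

**Lemma 2.** *The set $\mathcal F_\ell$ is a polyhedron with $O(\ell+1)$ rows, and $\tau\ge s^2$ on it. Every $s\in\{0,\dots,2^\ell-1\}$ extends to a point with $\tau=s^2$ in which, for each $l$, one of $\beta^\pm_l$ is zero and the other is at least $2$. All $2^\ell$ patterns of zeros occur in this way.*

*Proof.* Telescoping gives
$$\sum_l\beta_l^+\beta_l^-=\sum_l\big(2^{\ell-l+1}\alpha_l+4^{\ell-l}\big)-\alpha_0^2.$$
Thus $s^2$ cancels in (2), and that equation is linear. Clearly $\tau\ge s^2$.

The case $\ell=0$ is trivial. Otherwise, start from $\alpha_\ell=0$ and put $\alpha_{l-1}=\pm(\alpha_l+2^{\ell-l})$ with arbitrary signs. By induction, $\alpha_{l-1}$ ranges over all odd integers of absolute value below $2^{\ell-l+1}$. So $s$ ranges over $\{0,\dots,2^\ell-1\}$. The $l$-th sign determines which of $\beta_l^\pm$ vanishes, and the other equals $2|\alpha_{l-1}|\ge2$. ∎

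## 3 Small Certificates for Two-Stage RO

Put $\mu=\mu_u+n_u$ and $\Phi=3|\mathbb U_d|(|\mathbb Y_d|+\mu)^{n_u+1}$.

**Theorem 3.** *Under (H1)–(H3),*
$$\operatorname{cert}\le2(n_xn_u+n_x+1)\,|\mathbb X_d|\,\Phi^{n_x}.$$
*In the binary case this is $O(2^\kappa)$, with a constant depending only on $n_x$, $n_u$ and $\mu_u$.*

*Proof.* There are finitely many sets $\hat\Pi$. It therefore suffices to find, for each real $w<w^*$, one of the stated size with $w(\hat\Pi)\ge w$. We treat each $x_d$ separately and take the union of the resulting sets. Fix $w$ and $x_d$, and write $x$ for $x_c$ and $n$ for $n_x$.

For each $u_d$, assumption (H3) lets us write the slice of the uncertainty set as
$$\mathcal U(x|u_d)=\{u\in\mathbb R^{n_u}:f_iu\le b_i(x),\ i=1,\dots,\mu\},$$
with $b_i$ affine. Suppressing $u_d$, define the polyhedra
$$C_i=\{(x,u):f_iu\ge b_i(x)\}\quad(i\le\mu),\qquad C_{y}=\{(x,u):c_1x+Q(x,u,y)\le w\}\quad(y\in\mathbb Y_d).$$
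Each $C_y$ is defined by one inequality per element of $\mathcal P_\Pi\cup\mathcal R_\Pi$. Let $\mathcal D$ be the indexed family of the following convex subsets of $\mathbb R^n$:

- (a) the set $\{x:(x,x_d)\in\mathcal X\}$;
- (b) for each $u_d$ and each extreme ray $\lambda$ of $\{\lambda\ge0:\sum_i\lambda_if_i=0\}$, the set $\{x:\sum_i\lambda_ib_i(x)<0\}$;
- (c) for each $u_d$ and each nonempty set $S$ of at most $n_u+1$ indices $i$ or $y$, the projection of $\bigcap_{s\in S}C_s$ onto $x$.

The rays in (b) have distinct supports of size at most $n_u+1$. Hence $|\mathcal D|\le\Phi$. Replacing $Q$ by $Q_{\hat\Pi}$ turns each $C_s$ into a set $\hat C_s\supseteq C_s$, and each $D\in\mathcal D$ into a set $\hat D\supseteq D$.

*Claim 1: Let $\hat x$ belong to set (a) and have relaxed cost at most $w$. If $x'\in D$ for every $D\in\mathcal D$ with $\hat x\in\hat D$, then $x'$ belongs to set (a) and has cost at most $w$.*

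*Proof of Claim 1.* The first assertion is immediate. Fix $u_d$. If $\mathcal U(\hat x|u_d)$ is empty, Farkas' lemma and the sets (b) show that $\mathcal U(x'|u_d)$ is empty too.

Otherwise take $v\in\mathcal U(\hat x|u_d)$, and let $S(v)=\{s:(\hat x,v)\in\hat C_s\}$. Consider the sections $\{u:(x',u)\in C_s\}$ for $s\in S(v)$. By (c), every $n_u+1$ or fewer of them meet. By Helly's theorem they have a common point $v'$.

The sections of the $\hat C_y$ at $\hat x$ cover $\mathcal U(\hat x|u_d)$. Lemma 1, with these companions $v'$, shows that the sections of the $C_y$ at $x'$ cover $\mathcal U(x'|u_d)$. This proves the claim.

*Claim 2: Some $\hat\Pi$ of size at most $2(nn_u+n+1)\Phi^n$ has the following property. For every nonempty $\mathcal T\subseteq\mathcal D$ with $|\mathcal T|\le n$, the sets $\bigcap_{\mathcal T}D$ and $\bigcap_{\mathcal T}\hat D$ have the same projection onto the coordinate $x_1$.*

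*Proof of Claim 2.* Introduce one copy of $u$ for each member of $\mathcal T$ of type (c). Then $\bigcap_{\mathcal T}D$ is described by finitely many convex constraints in at most $n+nn_u$ variables. Each constraint involves at most one dual extreme point or ray.

The projection onto $x_1$ is convex, so its complement is a union of at most two intervals. For each of them, Helly's theorem selects at most $nn_u+n+1$ constraints that already exclude it. Put the corresponding dual elements into $\hat\Pi$. There are at most $\Phi^n$ choices of $\mathcal T$, which proves the claim.

Take $\hat\Pi$ from Claim 2, and suppose that some $\hat x$ in set (a) has relaxed cost at most $w$. Among the sets $D$ with $\hat x\in\hat D$, every $n$ or fewer meet within the hyperplane $\{x_1=\hat x_1\}$. That hyperplane has dimension $n-1$, so Helly's theorem gives a point $x'$ in all of them. By Claim 1 its cost is at most $w<w^*$, a contradiction. ∎

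**Remark 1.** (i) With a fixed uncertainty set and LP recourse, each dual element defines a halfspace in $x_c$. Helly's theorem then gives $\operatorname{cert}\le(n_x+1)|\mathbb X_d|$, whatever $\mathbb U_d$ is.

(ii) Assumption (H3) cannot be dropped. Let $\mathcal X=[1,2]$ and $\mathcal U(x)=\{u\ge0:xu=1\}$, and choose $q\ge2$ points on this curve. Their pairwise midpoints span a polygon disjoint from the curve. Use its inequalities as recourse constraints, with no recourse variables. The instance is infeasible, and each inequality excludes at most one chosen point. Hence $\operatorname{cert}\ge q$, although $n_x=n_u=1$ and there are no discrete variables.

## 4 Lower Bound with a Mixed Integer DDU Set

### 4.1 Hiding a Grid in the Recourse Problem

Fix $n=n_x\ge1$, $m_x\ge0$ and an integer $b\ge\lceil\log_2n\rceil$. Put
$$R=2^b,\qquad\ell=b-\lceil\log_2n\rceil,\qquad N=2^\ell,\qquad\nu=m_x+n\ell.$$
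We work with the $2^\nu$ points
$$\mathcal J=\big\{(z,j,\|j\|^2):z\in\{0,1\}^{m_x},\ j\in\{0,\dots,N-1\}^n\big\}.$$
Note that $\sum_ij_i\le R-1$.

A *frame* consists of sets $\mathcal X$, $\mathcal U(x)$, $\mathbb Y_d$ and linear recourse rows in $(x,u,y)$. Its continuous recourse variables include a block $\xi=(\zeta,s,\tau)\in\mathbb R^{m_x}\times\mathbb R^n\times\mathbb R$. Given a polyhedron
$$\mathcal K=\{\xi:\exists\,\omega,\ K_1\xi+K_2\omega\ge K_0\},$$
we form an instance $\mathrm{RO}(\mathcal K)$ in two steps. First, append the rows of $\mathcal K$, with $\omega$ as new continuous recourse variables. Second, relax every recourse row by one common slack $\tilde y\ge0$, which is the only cost in the model. All other continuous recourse variables are free, and are written as differences of nonnegative ones.

The instance has complete recourse, and $\Pi$ is a nonempty polytope. The recourse value is continuous and nonnegative. It vanishes exactly when all rows can be met without slack.

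For $0<\rho\le1$, a frame is *$\rho$-accurate* if it has two properties.

- (F1) For each $p\in\mathcal J$ there is $x(p)\in\mathcal X$ such that, for every $u\in\mathcal U(x(p))$, the rows of the frame have a solution with $\xi=p$.
- (F2) If $\mathrm{RO}(\mathcal K)$ has optimal value $0$, then $\mathcal K$ contains a point with $\zeta$ binary and $\tau\le\|s\|^2+\rho$.

Let $\mathcal K^\circ$ be the projection onto $\xi$ of the system
$$(2s_i,\tau_i,\cdot)\in\mathcal F_{\ell+1}\quad(i\le n),\qquad 4\tau\ge1+\sum_i\tau_i-2\sum_l\min\{\zeta_l,1-\zeta_l\}.\tag{3}$$
It has a linear description of polynomial size, with one auxiliary variable for each minimum. The next proof uses the hiding set argument of Kaibel and Weltge [12].

**Proposition 4.** *(i) A linear inequality valid for $\mathcal K^\circ$ is violated by at most one point of $\mathcal J$.*

*(ii) For a $\frac18$-accurate frame, $\mathrm{RO}(\mathcal K^\circ)$ has $w^*>0$. If $|\hat\Pi|<2^\nu$, some $x\in\mathcal X$ has relaxed cost at most $0$. Hence $\operatorname{cert}\ge2^\nu$.*

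*Proof.* (i) At the midpoint of distinct points $(z,j,\|j\|^2)$ and $(z',j',\|j'\|^2)$, we have
$$4\tau=\|2s\|^2+\|j-j'\|^2,\qquad2\sum_l\min\{\zeta_l,1-\zeta_l\}=\|z-z'\|^2.$$
Lemma 2 allows $\tau_i=(2s_i)^2$, so (3) holds. Thus the midpoint lies in $\mathcal K^\circ$, and no valid inequality is violated by both points.

(ii) Every point of $\mathcal K^\circ$ with binary $\zeta$ has $\tau\ge\|s\|^2+\frac14$. By (F2), $w^*>0$.

For $\pi\in\hat\Pi$, let $\pi'$ be its part on the rows of $\mathcal K^\circ$. The variables $\omega$ are free, have no cost and occur only in those rows. So $\pi'^\top K_2=0$, and $\pi'^\top K_1\xi\ge\pi'^\top K_0$ is valid for $\mathcal K^\circ$. By (i), some $p\in\mathcal J$ satisfies all these inequalities.

For $u\in\mathcal U(x(p))$, take the solution from (F1) and set $\omega=0$ and $\tilde y=0$. It satisfies the $\pi$-weighted sum of all recourse rows for each $\pi\in\hat\Pi$. Consequently
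$$\pi^\top\bar d\le\pi^\top B_{2,c}y_c\le c_{2,c}y_c=0.$$
So $x(p)$ has relaxed cost at most $0$. ∎

### 4.2 A Curved Grid

A single scenario and its discrete recourse will be able to identify only one integer below $R$. The constraint $\xi\in\mathcal K$, however, concerns $n$ such integers at once. We resolve this by storing $j_i$ as $x_i=j_i+\varepsilon j_i^2$. Subtracting the single integer $\sum_ij_i$ from $\sum_ix_i$ then reveals $\|j\|^2$. Curved product grids also appear in the study of Helly numbers of exponential lattices [2].

Set
$$\varepsilon=\frac{\rho}{2^{n_u+2}(2n_u+1)(n+1)R^3},\qquad\delta=2\varepsilon^2R^3,\qquad\Delta=2^{n_u}(2n_u+1)\delta=\frac{\varepsilon\rho}{2(n+1)}.$$
In particular, $\varepsilon R^3\le\rho/8$. Writing $x_c=(x_1,\dots,x_n)$, let
$$\mathcal X=[0,\,N-1+\varepsilon(N-1)^2]^n\times\{0,1\}^{m_x}.$$
Both of our frames contain the rows
$$\zeta=x_d,\qquad\|s-x_c\|_\infty\le\varepsilon R^2,\qquad0\le\tau\le R^2.\tag{4}$$

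We define $n+1$ *tests* by
$$\sigma_0(x)=\sum_{i=1}^nx_i,\quad g_0(r)=r+\varepsilon\tau;\qquad\sigma_i(x)=x_i,\quad g_i(r)=r+\varepsilon r^2\quad(1\le i\le n).$$
On $\mathcal X$ we have $0\le\sigma_i(x)\le R-\frac78$. Test $i$ *passes* if $|\sigma_i(x)-g_i(r)|\le\Delta$ for some integer $r\ge0$. Only test $0$ involves $\xi$.

For $p=(z,j,\|j\|^2)$, let $x(p)$ have $x_d=z$ and $x_i=j_i+\varepsilon j_i^2$. Put $j_0=\sum_{i\ge1}j_i$. With $\xi=p$, the rows (4) hold, and
$$\sigma_i(x(p))=g_i(j_i)\in[j_i,\,j_i+\tfrac18]\qquad(0\le i\le n).\tag{5}$$

**Lemma 5.** *If $x\in\mathcal X$ and $\xi$ satisfy (4) and pass all tests, then $\tau\le\|s\|^2+\rho$.*

*Proof.* Let test $i\ge1$ pass with the integer $j_i$, and let test $0$ pass with $r$. The upper bound on $x_i$ forces $j_i\le N-1$. Combining the tests gives
$$\Big|\sum_{i\ge1}j_i-r+\varepsilon\|j\|^2-\varepsilon\tau\Big|\le(n+1)\Delta=\frac{\varepsilon\rho}2.$$
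Both $\varepsilon\|j\|^2$ and $\varepsilon\tau$ lie in $[0,\frac18]$. Integrality therefore yields $r=\sum_{i\ge1}j_i$, and so $\tau\le\|j\|^2+\rho/2$.

Moreover, $s_i-j_i\ge-\Delta-\varepsilon R^2\ge-2\varepsilon R^2$. Hence
$$\|s\|^2\ge\|j\|^2+2j^\top(s-j)\ge\|j\|^2-4\varepsilon R^3\ge\|j\|^2-\rho/2.\qquad∎$$

### 4.3 The Construction

We use two standard modeling devices. The product of a binary variable and a bounded variable is represented exactly by a continuous recourse variable and four McCormick inequalities. This also works when the factors are components of $u$. In addition, a row in bounded variables can be switched off by binary variables through a big-$M$ term of polynomial encoding length.

**Theorem 6.** *Let $n_x\ge1$, $m_x\ge0$ and $m_u\ge2n_x$. There is a binary instance of size polynomial in these parameters, with complete LP recourse, right-hand-side dependence, $n_u=0$ and $\mu_u=2n_x+4$, for which*
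$$\operatorname{cert}\ge2^{\,m_x+n_xm_u-2n_x^2}=2^{\,\kappa-2n_x^2}.$$

*Proof.* Take $b=m_u-n-1$, so that $\ell\ge m_u-2n\ge0$. A scenario consists of the $b$ bits of an integer $t\in\{0,\dots,R-1\}$ and binary selectors $\chi_0,\dots,\chi_n$. Define $\mathcal U(x)$ by
$$\sum_i\chi_i=1,\qquad|\sigma_i(x)-t|\le\tfrac12+R(1-\chi_i)\quad(0\le i\le n).$$
For every $x\in\mathcal X$, each test can be selected. The rows of the frame are (4), together with $\sigma_i(x)=g_i(t)$ for the selected $i$. They can be linearized without discrete recourse variables.

At $x(p)$, selecting test $i$ forces $t=j_i$ by (5). This gives (F1).

For (F2), take a convergent sequence in $\mathcal X$ whose costs tend to zero. For each term and each $i$, choose a scenario that selects $i$. Pass to a subsequence on which these $n+1$ scenarios are constant. By continuity, each has recourse value zero at the limit $x$.

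Let $\xi\in\mathcal K$ come from the response to the scenario selecting $0$. Then $(x,\xi)$ passes all tests, and Lemma 5 gives (F2). Now apply Proposition 4 with $\rho=\frac18$. ∎

**Remark 2.** Wang and Zeng [20] recommend moving discrete variables from the DDU set to the first stage when they are determined by $x$. Theorems 3 and 6 quantify the difference between the two positions: a factor $2^{n_x}$ per binary variable in the worst case, against a factor $2$.

## 5 Lower Bound with Mixed Integer Recourse

With MIP recourse, the continuous uncertainty can lengthen the integers under test. The scenario lists the successive remainders in a digit expansion. The recourse either exposes one incorrect step or checks the last digit. It names only one digit, so the same binary variables serve at every step. Checking a long computation in this way is familiar from lower bounds for quantified arithmetic [9]. Here the steps must also preserve the curvature of the grid.

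**Theorem 7.** *Let $n_x,n_u\ge1$ and $m_x,m_u\ge0$. Put $\lambda=\lceil\log_2((n_x+1)(2n_u+3))\rceil$, and let $m_y\ge2\lambda$. There is a binary instance of size polynomial in these parameters, with complete recourse, for which*
$$\operatorname{cert}\ge2^{\,\kappa-n_x(n_u+2)\lambda}.$$
*Its uncertainty set is the product of a box and $\{0,1\}^{m_u}$, and does not depend on $x$.*

*Proof.* Let $m=m_y-\lambda$ and $b=m_u+(n_u+1)m$. Then $\ell\ge0$ and $\nu\ge\kappa-n(n_u+2)\lambda$. By Proposition 4, it suffices to build a $\rho$-accurate frame.

*Scenarios.* The box is given by $0\le u_{c,1}\le(n+1)(R+1)$ and $0\le u_{c,k}\le R+1$ for $k\ge2$. Relative to a test $i$, put
$$v_0=\sigma_i(x),\qquad v_1=u_{c,1}-1-i(R+1),\qquad v_k=u_{c,k}-1\quad(2\le k\le n_u).$$
Test $i$ is *available* if $-1\le v_1\le R$. Some test is always available, and it is the only one if $-1<v_1<R$.

*Digits.* Let $H=2^{(n_u+1)m}$, and let $H_k=2^{(n_u-k)m}$ for $0\le k\le n_u$. The vector $u_d$ encodes a multiple $t$ of $H$ in $[0,R-H]$. For $q\in\{0,\dots,2^m-1\}$, the corresponding *digit* at level $0$ is $a=t+H_0q$, and at level $k\ge1$ it is $a=H_kq$. The *window* of a digit $a$ at level $k$ is
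$$[a-\tfrac13,\ a+H_k-\tfrac23].$$
Windows at the same level are disjoint, and no window contains $-\frac12$.

Put $\theta=0$ for test $0$ and $\theta=\varepsilon$ for the other tests, and define
$$\psi_a(v)=a+\theta a^2+(1+2\theta a)v.$$

*Recourse.* Besides satisfying (4), the recourse must choose an available test $i$ and meet one of the following conditions.

- (O1) $v_0\le t-\frac23$ or $v_0\ge t+H-\frac13$.
- (O2) For some $k<n_u$, the value $v_k$ lies in the window of a digit $a$ at level $k$, and $|v_k-\psi_a(v_{k+1})|\ge\delta$.
- (O3) The value $v_{n_u}$ lies in the window of a digit $a$ at level $n_u$, and $|v_{n_u}-g_i(a)|\le2n_u\delta$.

Counting tests, levels and signs gives $(n+1)(2n_u+3)$ alternatives. We select one with $\lambda$ binary variables, assigning spare codes to repeated alternatives. The other $m$ binary variables encode $q$. The terms $a^2$ and $av_{k+1}$ are linearized as in Section 4.3.

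We need one identity. Given a digit $a_k$ at each level, put $r_k=a_k+\dots+a_{n_u}<R$ and $e_k=v_k-g_i(r_k)$. Direct expansion gives
$$v_k-\psi_{a_k}(v_{k+1})=e_k-(1+2\theta a_k)e_{k+1}-2\theta^2a_kr_{k+1}^2.\tag{6}$$
Here $1\le1+2\theta a_k\le2$ and $0\le2\theta^2a_kr_{k+1}^2\le\delta$.

*Claim 1: The frame satisfies (F1).*

*Proof of Claim 1.* Take $x=x(p)$, $\xi=p$, any scenario and an available test $i$. Suppose that (O1) and (O2) fail. By (5) and the failure of (O1), $t\le j_i\le t+H-1$. So $j_i=a_0+\dots+a_{n_u}$ for suitable digits, and $e_0=0$.

Assume inductively that $|e_k|\le2k\delta$. Then
$$|v_k-r_k|\le\varepsilon R^2+\Delta<\tfrac13.$$
Since $a_k\le r_k\le a_k+H_k-1$, the value $v_k$ lies in the window of $a_k$. If $k<n_u$, the failure of (O2) and identity (6) give $|e_{k+1}|\le|e_k|+2\delta$. At $k=n_u$ we obtain (O3).

*Claim 2: The frame satisfies (F2).*

*Proof of Claim 2.* The uncertainty set is fixed and compact, so the cost is continuous on the compact set $\mathcal X$. If $w^*=0$, some $x$ therefore has cost zero.

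Fix a test $i$, and build a scenario as follows. Choose $t$ with $t-\frac12\le v_0\le t+H-\frac12$. For $k=0,\dots,n_u-1$, if $v_k$ lies in the window of a digit $a_k$ at level $k$, define $v_{k+1}$ by $v_k=\psi_{a_k}(v_{k+1})$. Otherwise put $v_{k+1}=-\frac12$. In the first case,
$$v_{k+1}=\frac{v_k-a_k-\theta a_k^2}{1+2\theta a_k}\in\big[-\tfrac13-\tfrac18,\ H_k-\tfrac23\big].$$
Thus $-1<v_{k+1}<R$ in both cases. These values define a scenario in which only test $i$ is available.

By construction, (O1) and (O2) fail, so a response of cost zero meets (O3). If some $v_k$ lay in no window, all later values would equal $-\frac12$, contradicting (O3). Hence every level has a digit, and the left side of (6) always vanishes. It follows that $|e_k|+\delta\le2(|e_{k+1}|+\delta)$, and so
$$|e_0|\le2^{n_u}(2n_u+1)\delta=\Delta.$$
Thus test $i$ passes. Taking $\xi\in\mathcal K$ from the response for test $0$, we conclude by Lemma 5. ∎

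The result can also be stated purely in terms of constraints.

**Corollary 1.** *Consider infeasible binary instances with $n_x=n_u=m_y=k$, no other variables, and a fixed box as the uncertainty set. Each stays infeasible when only $2^{k^3+O(k^2)}$ suitably chosen recourse constraints are kept. Some need $2^{k^3-O(k^2\log k)}$ of them.*

*Proof.* When $n_y=0$, the extreme rays of $\Pi$ correspond to the recourse constraints, so Theorem 3 gives the upper bound. For the lower bound, take the instance of Theorem 7. Replace its recourse problem by the constraints $\pi^\top\bar d(x,u,y_d)\le0$ for $\pi\in\mathcal P_\Pi$, and apply Proposition 4(ii). ∎

**Remark 3.** It is anticipated in [20] that MIP recourse is much more demanding under DDU than under a fixed uncertainty set. In the setting of Theorem 3, the worst order of certificate size already occurs with a fixed set.

## 6 Extensions to Solution Algorithms

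### 6.1 Limits of Column-and-Constraint Generation

Throughout this subsection we use either instance of Theorems 6 and 7. For fixed $n_x$ and $n_u$, we have $\nu=\kappa-O(1)$.

Each cutting set in the duality-based reformulation of [20, Section 4.1.1] contains at most $|\mathbb Y_d|$ dual solutions. A master problem whose cutting sets draw on $\hat\Pi$ has value at most $w(\hat\Pi)$. By Proposition 4, it needs at least $2^\nu/|\mathbb Y_d|$ cutting sets to give a positive bound.

C&CG masters are stronger, because they contain full copies of the recourse problem. We consider any master of the form
$$\begin{aligned}
\min\ &\eta\\
\text{s.t. }&(x,u^1,\dot u^1,\dots,u^T,\dot u^T,\cdot)\in\mathcal G,\\
&\eta\ge c_2y^t-\dot u^t,\quad B_{2,c}y_c^t+\dot u^t\mathbf 1\ge\bar d(x,u^t,y_d^t),\quad y^t\in\mathbb R_+^{n_y}\times\mathbb Y_d\qquad(t\le T).
\end{aligned}\tag{7}$$
The set $\mathcal G$ generates the scenarios and is arbitrary, apart from one requirement. Over each $x\in\mathcal X$, it must contain a point at which every cutting set is either

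- *active*, meaning $u^t\in\mathcal U(x)$ and $\dot u^t=0$, or
- *switched off*, meaning that its rows can be met with $\eta=0$.

This covers basic C&CG. It also covers the parametric masters of [20, Sections 3 and 4], where $\mathcal G$ holds the optimality conditions and $\dot u$ is their indicator, with a large constant in place of $+\infty$.

A *branching proof* is a finite collection of polyhedra, called *leaves*, in the variables other than $\eta$ and the $y_c^t$. Their union must contain $\mathcal G\times\mathbb Y_d^T$. For each leaf, the LP obtained from (7) by substituting that leaf for $\mathcal G\times\mathbb Y_d^T$ must be infeasible or have positive value. LP-based branch-and-bound produces such a proof whenever it establishes a positive lower bound, even if it branches on general integer disjunctions.

**Theorem 8.** *On these instances, a master (7) with $T$ cutting sets and a branching proof with $\Lambda$ leaves satisfy $T\Lambda\ge2^\nu$.*

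*Proof.* Each leaf LP is infeasible after adding $\eta\le0$. Fix Farkas multipliers for it. In each recourse copy, let $\pi'$ be the multipliers on the rows of $\mathcal K^\circ$. The free variables $\omega$ of that copy occur nowhere else, so $\pi'^\top K_2=0$. We obtain $T\Lambda$ inequalities $\pi'^\top K_1\xi\ge\pi'^\top K_0$ valid for $\mathcal K^\circ$.

If $T\Lambda<2^\nu$, Proposition 4(i) gives a point $p\in\mathcal J$ that satisfies all of them. Take the required point of $\mathcal G$ over $x(p)$, and put $\eta=0$. Complete each active cutting set using (F1), with $\omega=0$ and $\tilde y=0$. Complete each switched-off one by a solution of its rows.

The resulting point lies in some leaf. It satisfies every row of that leaf's LP outside the copies of $\mathcal K^\circ$. It also satisfies the weighted sum of the rows within each such copy. Hence it satisfies the Farkas combination, a contradiction. ∎

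No choice of cutting sets avoids this bound, since using fewer of them only moves the work into the master problem. The theorem does not bound $T$ alone. It also does not cover cutting planes that combine integrality with the recourse rows.

### 6.2 Running Time of Arbitrary Algorithms

Consider the binary case with rational data and with $F_c,F_d$ affine in $x_d$. The *threshold problem* asks whether some $x\in\mathcal X$ has cost at most a given $w$. Let $L$ be the input length. The next proof uses sweeping arguments of the kind found in [14, 21].

**Proposition 9.** *Under (H1)–(H3), the threshold problem can be decided in time $|\mathbb X_d|\,\Phi^{n_x+1}L^{O(1)}$.*

*Proof.* We use two standard facts.

First, projections of polyhedra of polynomial size are described by inequalities that each have polynomial size. Any solvable system of such weak or strict inequalities has a solution of polynomial size [18, Chapter 10].

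Second, if an intersection of finitely many convex sets in $\mathbb R^q$ has a lexicographic minimum $p$, then $p$ is also the lexicographic minimum of an intersection of at most $q$ of them. This is Helly's theorem applied after adding the convex set $\{v:v<_{\rm lex}p\}$. The same holds for maxima.

Fix $x_d$ and form the family $\mathcal D$ of Theorem 3. By the first fact, we can tighten the sets (b) to closed ones, with margin $2^{-L^{O(1)}}$, so that nonempty intersections stay nonempty. Suppose that $x$ has cost at most $w$. Apply Claim 1 of that proof with all dual elements present. Every point in the intersection of the members containing $x$ then has cost at most $w$. After tightening, this intersection is a nonempty polyhedron in $\mathbb R_+^{n_x}$, so it has a lexicographic minimum. By the second fact, it suffices to test at most $\Phi^{n_x}$ candidates, each found by linear programming.

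For a candidate $x$ in set (a) and each $u_d$, we must decide whether the sections of the $C_y$ cover $\mathcal U(x|u_d)$. By the first fact, the answer is unchanged if we replace the sections by their open $\ell_\infty$-neighborhoods of a suitable radius $2^{-L^{O(1)}}$. Add the open sets $\{u:f_iu>b_i(x)\}$. The points outside all these open convex sets form a compact set. If it is nonempty, let $p$ be its lexicographic minimum.

We claim that $p$ is the lexicographic maximum of the intersection of those closures that contain $p$. Otherwise, take a larger point $p'$ in that intersection. For small $\alpha>0$, the point $p-\alpha(p'-p)$ lies in one of the open sets, and the closure of that set contains $p$, hence $p'$. Convexity then puts $p$ in the open set, a contradiction.

So $p$ is among at most $(|\mathbb Y_d|+\mu)^{n_u}$ points found by linear programming. Each is checked against $|\mathbb Y_d|+\mu$ sets. Testing one candidate $x$ thus takes time $\Phi L^{O(1)}$. ∎

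For the converse, we put a Boolean circuit into $\mathcal K$. Related encodings of many bits in one continuous variable appear in [15, 19].

**Theorem 10.** *Satisfiability of a Boolean circuit with $\nu$ inputs reduces in polynomial time to the threshold problem with $w=0$, using either frame above with the same $\nu$.*

*Proof.* Let the circuit have $S$ NAND gates. Define $\mathcal K$ by $(s_i,\tau_i,\cdot)\in\mathcal F_\ell$ for $i\le n$, by $\tau=\sum_i\tau_i$, and by the following rows on wire variables in $[0,1]$.

- The input wires are $\zeta$ and variables $o_{il}$ with $2o_{il}\le\beta^+_{il}$ and $2(1-o_{il})\le\beta^-_{il}$.
- A gate with inputs $o',o''$ and output $o$ has $\max\{1-o',1-o''\}\le o\le2-o'-o''$.
- The final output equals $1$.

Use a frame with $\rho=2^{-S-2}$. Its size is polynomial in its parameters and $\log(1/\rho)$.

If the circuit is satisfiable, Lemma 2 shows that $\mathcal K$ meets $\mathcal J$. By (F1), some $x$ has cost zero.

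Conversely, if some $x$ has cost zero, (F2) and (2) give a solution with $\zeta$ binary and
$$\sum_{i,l}o_{il}(1-o_{il})\le\tau-\|s\|^2\le\rho.$$
Every input wire is then within $2\rho$ of a bit. The largest deviation from the Boolean evaluation at most doubles at each gate. The final output is therefore within $\frac12$ of its Boolean value, which must be $1$. ∎

Circuit satisfiability can be decided in time $2^{o(\nu)}S^{O(1)}$ if and only if $\mathrm{FPT}=\mathrm W[\mathrm P]$ [1, 8]. Here and below, $o(\cdot)$ is meant effectively: the saving factor is computable, nondecreasing and unbounded.

**Corollary 2.** *Let $n_x=n_u=m_y=k$ and $m_x=m_u=0$, with a fixed box as the uncertainty set and $n_y$ arbitrary. The threshold problem can be decided in time $2^{k^3+O(k^2)}L^{O(1)}$. An algorithm with time $2^{\alpha k^3}L^{O(1)}$ would decide circuit satisfiability in time $2^{(\alpha+o(1))\nu}S^{O(1)}$. Time $2^{o(k^3)}L^{O(1)}$ is impossible unless $\mathrm{FPT}=\mathrm W[\mathrm P]$.*

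*Proof.* The upper bound is Proposition 9. The frame of Theorem 7 accommodates $k^3-O(k^2\log k)$ circuit inputs. Choose the least sufficient $k$, pad the circuit with unused inputs, and apply Theorem 10. ∎

## 7 Conclusions

Under (H1)–(H3), and for fixed $n_x$, $n_u$ and $\mu_u$, the dual solutions enumerated in [20] can be reduced to $O(2^\kappa)$ in the binary case without changing the optimal value. This order cannot be improved, either for mixed integer DDU with LP recourse or for MIP recourse with $n_u\ge1$. The same lower bound applies to the product of cutting sets and branch-and-bound leaves in C&CG.

Two questions remain. The constants in our upper and lower bounds depend differently on the continuous dimensions. Also, Theorem 3 does not say that the existing C&CG selection rules find a small certificate, and designing a practical rule that does would be useful.
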